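# A Linear Exploitability Transfer for Regularized Public Belief State Search

Claude

*Autonomous unpublished manuscript*

## Abstract

*Public belief state* (PBS) search treats an imperfect-information game as a perfect-information game over beliefs. Mohammadpour et al. [2026] showed that, under regularization and several regularity assumptions, exploitability $\epsilon$ in the belief game gives exploitability $O(\sqrt\epsilon)$ in the original game. We prove that the correct rate is linear. For the minimax-KL objective with temperature $\alpha$, every policy satisfies the bound $O(T^2A^Te^{D/\alpha}\epsilon)$, where $T$ is the horizon, $A$ the number of actions, and $D$ the range of total reward. No regularity assumption is needed, and the number of information states does not appear. Under the reach-ratio assumption of the earlier work, the constant becomes polynomial in $T$, $\log A$, $D/\alpha$, and that ratio. Without it, we show that the best constant is $\exp\Theta(D/\alpha+T\log A)$. We also extend the linear rate to other strongly concave regularizers, and show that the best *unregularized* guarantee obtainable by tuning the KL temperature is $\Theta(1/\log(1/\epsilon))$.

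## 1 Introduction

Search improves a policy at the moment a decision is needed. Under imperfect information, it commonly starts from a public belief state, the distribution over histories given what both players have seen [Nayyar et al., 2013]. That distribution depends on the opponent's unknown policy. Unsafe subgame solving fills the gap by assuming that the opponent plays as the searcher would, and the result can be highly exploitable [Ganzfried and Sandholm, 2015].

Regularization repairs this method. Sokota et al. [2023] proved that exact equilibria of a suitably regularized belief game induce equilibria of the regularized original game. Mohammadpour et al. [2026] built the Gravel algorithm on this principle and extended the guarantee to approximate equilibria. Their transfer theorem is, to our knowledge, the strongest available, but it has four limitations:

1. It loses a square root.
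2. Its constant contains $(1+2L)^{T-1}$, where $L$ is an assumed bound on the sensitivity of the equilibrium to beliefs.
3. It requires the evaluated policy to have full support and a bounded reach ratio.
4. It has no accompanying lower bound, and it leaves open what happens as the regularization vanishes.

We address all four for Gravel's objective, changing neither the belief game nor the way policies are extracted from it.

The main idea is to avoid comparing beliefs. We freeze the evaluated policy for the first $t$ steps and solve the rest of the original game exactly. As $t$ grows, these solutions form a path from the equilibrium to the evaluated policy. All their values lie in an interval of length $2\epsilon$, and curvature then forces neighboring solutions to generate nearly the same play. Errors therefore add over the horizon instead of multiplying. A second-order analysis of best responses turns this into a linear bound.

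## 2 Background and Notation

We use the model of Mohammadpour et al. [2026], with lighter notation.

### 2.1 Sequential Games and Regularized Objectives

Two players with perfect recall alternate for $T\ge2$ steps in a finite zero-sum game. Player 0 moves first and maximizes. Early termination is padded with forced moves. At step $t$, the history is $h_t$, the acting player's information state is $I_t$, and the action is $a_t$. Each information state determines the public history and has at most $A$ legal actions, where $A\ge2$. It is *active* if it has at least two. The total reward $G(\tau)=\sum_t\mathcal R(h_t,a_t)$ of a trajectory $\tau$ lies in an interval of length $D$.

A joint policy $\sigma=(x,y)$ plays the distribution $\sigma_I$ at $I$ and generates a trajectory law $P_\sigma$. Its objective and exploitability are

$$J(\sigma)=\mathbb E_\sigma\sum_t\mathfrak R(h_t,a_t,\sigma_{I_t}),\qquad \mathrm{expl}_{\rm orig}(x,y)=\tfrac12\Big[\max_{x'}J(x',y)-\min_{y'}J(x,y')\Big].$$

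Write $\mathfrak R(h,p)=\sum_ap(a)\mathfrak R(h,a,p)$. For $\mu>0$, the objective is *$\mu$-curved* if $\mathfrak R$ is continuous and $\mathfrak R(h,\cdot)$ is $\mu$-strongly concave in $\ell_1$ at player 0's histories and $\mu$-strongly convex at player 1's.

Gravel uses the *minimax-KL* objective [Perolat et al., 2021]. When player $i$ acts,

$$\mathfrak R(h,a,p)=\mathcal R(h,a)-(-1)^i\alpha\,\mathrm{KL}(p\|u),$$

where $u$ is uniform on the legal actions. This objective is $\alpha$-curved by Pinsker's inequality. Its regularized returns lie in an interval of length $\alpha\beta$, where

$$\beta=D/\alpha+T\log A .$$

### 2.2 The Public Belief Alternating Markov Game

In the public belief alternating Markov game (PuB-AMG), the state is a public history together with a PBS. The acting player announces a *decision rule*, which specifies an action distribution for each of their information states at that public history. The reward is the expectation of $\mathfrak R$. The next PBS follows by Bayes' rule from the announcement and the next public observation.

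A PuB-AMG joint policy $\tilde\pi$ selects rules deterministically. Its exploitability $\mathrm{expl}_{\rm pub}(\tilde\pi)$ is defined as above, with deviations ranging over PuB-AMG policies.

An original-game policy $\pi$ *realizes* $\tilde\pi$ if it uses the rule announced by $\tilde\pi$ at every public history that $\tilde\pi$ reaches with positive probability. If $\tilde\pi$ has *full support*, meaning that it reaches every information state, its only realization is the image $\Pi^\downarrow(\tilde\pi)$ under the correspondence mapping of Sokota et al. [2023]. Throughout, $\pi$ is any realization of $\tilde\pi$, and $\epsilon=\mathrm{expl}_{\rm pub}(\tilde\pi)$.

### 2.3 The Square-Root Transfer

The probability of a history factors as $c(h)x(h)y(h)$, the contributions of chance and the two players. For a state $I$ of player 0, put $w_y(I)=\sum_{h\in I}c(h)y(h)$, and define $w_x$ symmetrically. The *reach ratio* $\mathcal C\in[1,\infty]$ of $\pi=(\bar x,\bar y)$ is the least number such that $w_y\le\mathcal Cw_{\bar y}$ and $w_x\le\mathcal Cw_{\bar x}$ on active states, for all $x$ and $y$. It measures how much more often an opponent's deviation can bring a player to a decision.

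Theorem 3.2 of Mohammadpour et al. [2026], with the constant from their Appendix C.1, states that

$$\mathrm{expl}_{\rm orig}(\pi)\le(L_R+TR_{\max})\,\mathcal C\,T(1+2L)^{T-1}\sqrt{\epsilon/\mu}.\tag{1}$$

It assumes a $\mu$-curved objective with unique subgame equilibria. Both $\tilde\pi$ and a subgame-perfect PuB-AMG equilibrium must have full support, and the latter must be $L$-Lipschitz between the beliefs being compared. Finally, with $\pi^*$ the corresponding original-game equilibrium, it assumes

$$|\mathfrak R|\le R_{\max},\qquad|\mathfrak R(h,a,\pi_I)-\mathfrak R(h,a,\pi_I^*)|\le L_R\|\pi_I-\pi^*_I\|_1\quad(h\in I).\tag{2}$$

## 3 Transfer of Exploitability

We first show that public exploitability controls the distribution of play. Full proofs for this section are in Appendix B.

**Proposition 3.1** (Stability of Play). *Every $\mu$-curved objective has an original-game equilibrium $\pi^*$ such that, for all $\tilde\pi$,*

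$$\|P_\pi-P_{\pi^*}\|_1\le T\sqrt{8T\epsilon/\mu}.$$

*Any equilibrium that reaches every active state can serve as $\pi^*$. For the minimax-KL objective, also*

$$\big\|\sqrt{P_\pi}-\sqrt{P_{\pi^*}}\big\|_2\le2T\sqrt{\epsilon/\alpha}.$$

*Proof sketch.* Consider the original game with its first $t$ steps frozen to $\pi$. Either player can secure the value of this game against $\tilde\pi$ in the PuB-AMG, so freezing one more step changes the value by at most $2\epsilon$. That change is a sum of two best-response gaps, each of which bounds a squared distance between trajectory laws. The triangle inequality finishes the proof. □

Our main result follows by adding a second-order bound on exploitability.

**Theorem 3.2** (Linear Exploitability Transfer). *For the minimax-KL objective, in every game, at every $\alpha>0$, and for every PuB-AMG joint policy $\tilde\pi$,*

$$\mathrm{expl}_{\rm orig}(\pi)\le C_0\,T^2\min\big\{e^\beta,\;T\beta^2\mathcal C\big\}\;\mathrm{expl}_{\rm pub}(\tilde\pi).$$

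*Here $e^\beta=A^Te^{D/\alpha}$, and one may take $C_0=10800$.*

*Proof sketch.* A best response pays a KL cost for leaving equilibrium play, and it profits from the opponent's errors. After truncating a likelihood ratio, we bound this profit by a random variable that never exceeds $\alpha\beta$. Up to an absorbable term, its mean and second moment are quadratic in the distance of Proposition 3.1. Weighing profit against cost with the Donsker–Varadhan inequality gives the first term of the minimum. Using Cauchy–Schwarz instead gives the second. □

The first term makes no assumption on the policy. In particular, vanishing public exploitability implies vanishing original-game exploitability, without the continuity and uniform convergence required by Theorem 3.1 of Mohammadpour et al. [2026]. The second term keeps only the reach ratio among the assumptions of (1), and has no other factor exponential in the horizon.

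The argument also improves (1) for other regularizers.

**Theorem 3.3** (General Regularizers). *Let the objective be $\mu$-curved, with an equilibrium $\pi^*$ that reaches every active state.*

*(a) If (2) holds, then $\mathrm{expl}_{\rm orig}(\pi)\le(L_R+TR_{\max})\,\mathcal C\,T^{5/2}\sqrt{8\epsilon/\mu}$.*

*(b) Suppose $\mathfrak R(h,\cdot)$ is Lipschitz near $\pi_I^*$ for all $I$ and $h\in I$. Then some $C$, depending only on the game and objective, satisfies $\mathrm{expl}_{\rm orig}(\pi)\le C\epsilon$ for every $\tilde\pi$.*

*Proof sketch.* For (a), Proposition 3.1 replaces the belief recursion behind (1). For (b), every policy on the path from $\pi^*$ to $\pi$ lies within $O(\sqrt\epsilon)$ of $\pi^*$. Each step changes the payoff by $O(\epsilon)$, and the interaction between the players' errors is a product of two $O(\sqrt\epsilon)$ terms. □

Part (a) uses a subset of the assumptions of (1) and replaces $(1+2L)^{T-1}$ by $\sqrt8\,T^{3/2}$. The Lipschitz condition in (b) concerns a neighborhood, whereas (2) concerns one pair of policies. It follows from curvature whenever $\pi^*$ gives every action positive probability.

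Mohammadpour et al. [2026, Corollary 3.3] also model depth-limited search. The horizon is divided into $N$ blocks. Leaf values are within $\epsilon_V$ of the equilibrium values at all block boundaries, and each block's PuB-AMG solution concedes at most $\epsilon_K$ beyond that block's value to either player. They show that $\epsilon\le N(\epsilon_K+2\epsilon_V)$. Substituting into Theorem 3.2 gives the following.

**Corollary 3.4** (Search with approximate values). *In this model, under the minimax-KL objective,*

$$\mathrm{expl}_{\rm orig}(\pi)\le C_0T^2\min\{e^\beta,T\beta^2\mathcal C\}\,N(\epsilon_K+2\epsilon_V).$$

## 4 Limits of Transfer

The linear rate cannot be improved. If $\tilde\pi$ depends only on the public history and not on the belief, its two exploitabilities are equal. The exponential constant is also necessary. Full proofs for this section are in Appendix C.

**Theorem 4.1** (Lower Bounds). *Consider the minimax-KL objective.*

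*(a) Whenever $D/\alpha\ge6$, there are a game with $T=A=2$ and a continuous, full-support $\tilde\pi$ such that*

$$\epsilon\le\tfrac94\alpha e^{-D/\alpha},\qquad\mathrm{expl}_{\rm orig}(\pi)\ge\alpha/4,\qquad\mathcal C=\tfrac{3D}{4\alpha}e^{D/\alpha}.$$

*Moreover, player 1's rule is exactly optimal at every PBS.*

*(b) For all $k\ge1$ and $A\ge2$, there are a game with $T=4k$ and $D=0$ and a full-support $\tilde\pi$ such that*

$$\epsilon\le2\alpha kA^{-k}\log A,\qquad\mathrm{expl}_{\rm orig}(\pi)\ge\alpha/5.$$

*Proof sketch.* Player 0 has a rare type that dominates the belief at a rarely reached public history, and player 1's play there is poor against the common type. In the PuB-AMG, sending the common type there would be announced, and player 1 would adapt. In the original game the deviation goes unnoticed. □

Theorems 3.2 and 4.1 show that the best constant depending only on $T$, $A$, and $D/\alpha$ is $\exp\Theta(D/\alpha+T\log A)$ when $T\ge4$ and $D/\alpha\ge6$. For fixed $T$ and $A$ it is $\Theta(e^{D/\alpha})$, so the dependence on temperature is tight up to a constant factor. In part (a) the ratio of the exploitabilities is at least $\mathcal C/(7\beta)$, so the power of $\mathcal C$ in Theorem 3.2 cannot be lowered either.

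**Regularization bias.** A lower temperature reduces the bias of the objective but enlarges the transfer constant. For a fixed game, let

$$E(\delta)=\inf_{\alpha>0}\;\sup\big\{\mathrm{expl}^{\rm unreg}_{\rm orig}(\pi):\ \mathrm{expl}_{\rm pub}(\tilde\pi)\le\delta\text{ at temperature }\alpha\big\},$$

where $\mathrm{expl}^{\rm unreg}_{\rm orig}$ uses the reward $\mathcal R$ alone. This is the best unregularized guarantee that public accuracy $\delta$ can certify.

**Theorem 4.2** (Optimal Temperature Tuning). *For every game with $D>0$ and every $0<\delta<1$,*

$$E(\delta)\le\frac{2DT\log A}{\log(1/\delta)}+C_0T^2A^T\sqrt\delta.$$

*There is a single game with $T=A=2$ and $D=1$ in which $E(\delta)\ge1/(128\log(1/\delta))$ for all $0<\delta\le1/10$.*

*Proof sketch.* For the upper bound, take $\alpha=2D/\log(1/\delta)$. The lower bound combines two games. One has bias of order $\min\{\alpha,1\}$. The other has constant exploitability at public error $e^{-1/(4\alpha)}$. □

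These lower bounds concern what public exploitability can certify. They do not assert that Gravel's solver makes worst-case errors.

## 5 Related Work

Gadget games [Burch et al., 2014, Brown and Sandholm, 2017] and ReBeL [Brown et al., 2020] obtain safety by changing how subgames are solved or played. Kubíček et al. [2026] bound how far a regularized solve moves from a fixed reference policy. For unsafe solving, their exploitability bound applies within the subgame rather than to the whole game.

Second-order bounds on regularized duality gaps are known for matrix and fully observed Markov games [Cen et al., 2021, 2023]. They also underlie fast offline learning rates under coverage assumptions [Zhang et al., 2026, Chen et al., 2026]. Proposition B.2 is in this spirit, but it allows imperfect information and has a branch that needs no coverage.

The closest works are Sokota et al. [2023] and Mohammadpour et al. [2026]. Our path of frozen games is a quantitative version of the forward induction in the former. From the latter we take the reach ratio, the idea of deviating after a prefix of play, and two comparison lemmas used for general regularizers. The guessing games in our lower bounds are variants of the Coin Toss example of Brown and Sandholm [2017]. The information-theoretic tools are credited in Appendix A.

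## 6 Conclusion and Future Work

For Gravel's objective, public exploitability transfers linearly to the original game without regularity assumptions, and the exponential dependence on inverse temperature is unavoidable. Two questions remain. Our bounds place the growth with the horizon between roughly $A^{T/4}$ and $A^T$ but do not determine it. For general regularizers, we obtain a polynomial constant and a linear rate separately, and we do not know whether both hold together under a reach-ratio bound.

## A Conventions and Standard Results

**Frozen games.** Only histories with $c(h)>0$ are included. Write $\pi=(\bar x,\bar y)$. For $0\le t\le T$, let $X_t$ and $Y_t$ be the players' sets of policies that agree with $\pi$ at steps $0,\dots,t-1$. Let $\Gamma_t$ be the game with objective $J$ on $X_t\times Y_t$. Thus $\Gamma_0$ is the original game, and $\pi$ is the only joint policy of $\Gamma_T$.

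**Distances.** Write $\mathsf H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ and $\|f\|_P=(\mathbb E_Pf^2)^{1/2}$. The metric $\mathsf H$ does not increase under marginalization and satisfies $\mathsf H^2\le\mathrm{KL}$. We also use the Donsker–Varadhan inequality, $\mathbb E_Qf-\mathrm{KL}(Q\|P)\le\log\mathbb E_Pe^f$.

For joint policies, put $S(\sigma,\sigma')=\mathbb E_\sigma\sum_t\|\sigma_{I_t}-\sigma'_{I_t}\|_1^2$. The trajectory comparison of Mohammadpour et al. [2026, Lemma C.3], followed by Cauchy–Schwarz, gives

$$\|P_\sigma-P_{\sigma'}\|_1\le\mathbb E_\sigma\sum_t\|\sigma_{I_t}-\sigma'_{I_t}\|_1\le\sqrt{T\,S(\sigma,\sigma')}.\tag{3}$$

The next lemma is an extensive-form version of the soft suboptimality identity for regularized decision processes; see, for example, Mei et al. [2020].

**Lemma A.1** (Best-response gaps). *Let the objective be $\mu$-curved. Against any $y$, there is a best response $x^\circ$ within $X_t$, called canonical, such that for all $x\in X_t$,*

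$$J(x^\circ,y)-J(x,y)\ge\tfrac\mu2S\big((x,y),(x^\circ,y)\big).\tag{4}$$

*For the minimax-KL objective,*

$$J(x^\circ,y)-J(x,y)=\alpha\,\mathrm{KL}(P_{x,y}\|P_{x^\circ,y}).\tag{5}$$

*The symmetric statements hold for player 1. Every $\Gamma_t$ has an equilibrium in which both policies are canonical, and any equilibrium of $\Gamma_0$ that reaches all active states is of this kind. For the minimax-KL objective, a canonical equilibrium of $\Gamma_0$ gives every action probability at least $e^{-\beta}$.*

*Proof. Gaps.* For player 0's states at steps $t$ and later, define backward

$$F_I(p)=\sum_{h\in I}c(h)y(h)\mathfrak R(h,p)+\sum_ap(a)\Big[r(I,a)+\sum_{I'}\max F_{I'}\Big].$$

Here $I'$ ranges over player 0's next states after $(I,a)$. The term $r(I,a)$ sums the expected rewards at the intervening player-1 histories $h'$, weighted by $c(h')y(h')$.

By perfect recall, $x(h)$ has a common value $x(I)$ on $I$, and $x(I')=x(I)x_I(a)$. Telescoping gives

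$$J(x,y)=\text{const}-\sum_Ix(I)\big[\max F_I-F_I(x_I)\big]\qquad(x\in X_t).$$

We call $x^\circ\in X_t$ canonical if $x_I^\circ$ maximizes every $F_I$. The function $F_I$ is $\mu w_y(I)$-strongly concave, and $x(I)w_y(I)$ is the probability of $I$ under $(x,y)$. This proves (4).

For the minimax-KL objective, $F_I$ vanishes if $w_y(I)=0$. Otherwise $F_I(p)=w_y(I)[\langle p,q_I\rangle-\alpha\mathrm{KL}(p\|u)]$ for a vector $q_I$. Hence $x_I^\circ\propto e^{q_I/\alpha}$ and $\max F_I-F_I(p)=\alpha w_y(I)\mathrm{KL}(p\|x_I^\circ)$. The chain rule for KL proves (5).

*Existence.* In realization-plan coordinates [von Stengel, 1996], $X_t$ and $Y_t$ are compact convex polytopes. At a player-0 history, $x(I)\mathfrak R(h,x_I)$ is the perspective of a continuous concave function. It is therefore continuous and concave, and it enters $J$ with coefficient $c(h)y(h)\ge0$, which is linear in $y$. Player-1 histories are symmetric. Thus $J$ is continuous and concave-convex, and it has a saddle point [Sion, 1958].

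A best response already maximizes $F_I$ wherever $x(I)>0$. Changing it at the other states leaves its realization plan unchanged, and hence leaves the opponent's functions $F$ unchanged. So both policies can be made canonical. No change is needed if every active state is reached.

*Action probabilities.* Suppose $w_y(I)>0$. Up to a term independent of $a$, the number $q_I(a)$ is a conditional expectation of the regularized return with the penalty at $I$ omitted. The entries of $q_I$ therefore differ by at most $D+\alpha(T-1)\log A$, and

$$x_I^\circ(a)\ge A^{-1}e^{-D/\alpha}A^{-(T-1)}=e^{-\beta}.$$

The same holds for player 1. At a canonical equilibrium of $\Gamma_0$, induction on the step shows that all the weights $w$ are positive. □

Let $K_0^x(\tau)$ be the sum of $\mathrm{KL}(x_{I_t}\|u)$ over player 0's steps along $\tau$, and define $K_1^y$ likewise. Part (a) below is standard; see Foster et al. [2021]. Part (c) is the Pythagorean lemma of Bar-Yossef et al. [2004], applied to trajectories in place of communication transcripts.

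**Lemma A.2** (Hellinger comparisons). *Let $\sigma=(x,y)$, $\sigma'=(x',y')$, and $d=\mathsf H(P_\sigma,P_{\sigma'})$.*

*(a) For each $t$, $\ \mathbb E_\sigma\mathsf H^2(\sigma_{I_t},\sigma'_{I_t})\le4d^2$ and $\ \mathbb E_\sigma\|\sigma_{I_t}-\sigma'_{I_t}\|_1\le2\|P_\sigma-P_{\sigma'}\|_1$.*

*(b) Both $\|K_0^x-K_0^{x'}\|_{P_\sigma}$ and $\|K_1^y-K_1^{y'}\|_{P_\sigma}$ are at most $10\,d\,T\log A$.*

*(c) $\mathsf H^2(P_{x,y},P_{x,y'})+\mathsf H^2(P_{x',y},P_{x',y'})\le2d^2$.*

*Proof.* (a) Let $Q$ and $Q'$ be the laws of $(h_t,a_t)$ under $\sigma$ and $\sigma'$. Let $Q''$ draw the history from $\sigma$ and the action from $\sigma'$. The two left sides are $\mathsf H^2(Q,Q'')$ and $\|Q-Q''\|_1$. In either metric, the distance from $Q''$ to $Q'$ equals the distance between their history marginals. Apply the triangle inequality through $Q'$, then contraction under marginalization.

(b) Let $\varphi(s)=\sum_a(s_a^2\log s_a^2-s_a^2)$, so that $\varphi(\sqrt p)-\varphi(\sqrt q)=\mathrm{KL}(p\|u)-\mathrm{KL}(q\|u)$. Its partial derivatives are $2s_a\log s_a^2$. On the convex set $\{s\ge0:\|s\|_2\le1\}$,

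$$0\le-s_a\log s_a^2=s_a\log A+2s_a\log\frac1{s_a\sqrt A}\le s_a\log A+\frac2{e\sqrt A}.$$

Thus $\|\nabla\varphi\|_2\le2\log A+4/e\le5\log A$, which gives

$$|\mathrm{KL}(p\|u)-\mathrm{KL}(q\|u)|\le5\,\mathsf H(p,q)\log A.$$

Sum over steps using Minkowski's inequality and (a).

(c) Since $\mathsf H^2(P,Q)=2-2\sum\sqrt{PQ}$, the left side equals

$$4-2\sum_\tau c\,(x+x')\sqrt{yy'}\le4-4\sum_\tau c\sqrt{xx'yy'}=2d^2.\qquad\square$$

The last inequality in the next lemma is a form of the usual comparison between KL and Hellinger distance [Birgé and Massart, 1998].

**Lemma A.3** (Scalar bounds). *For $m\ge0$, put $n=\min\{m,2\}$ and $s=\sqrt m$. Then*

$$|n-1|\le3|s-1|,\qquad m-n\le2(s-1)^2,\qquad m\log m-m+1\le(3+\log_+m)(s-1)^2.$$

*Proof.* The first follows from $|n-1|=(\sqrt n+1)|\sqrt n-1|$. The second is trivial for $m\le2$ and otherwise equivalent to $(s-2)^2\ge0$. For the third, use $\log s\le s-1$. If $s\le1$, the left side is at most $(2s+1)(s-1)^2$. If $s\ge1$, it equals

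$$(s-1)^2\log m+2(2s-1)\log s-s^2+1\le(\log m+3)(s-1)^2.\qquad\square$$

## B Exploitability Results

For each $t$, fix a canonical equilibrium $\sigma^t=(x^t,y^t)$ of $\Gamma_t$, with value $V_t$. Write $\sigma^0=\pi^*=(x^*,y^*)$, $J^*=V_0$, $P_*=P_{\pi^*}$, and $\mathbb E_*=\mathbb E_{\pi^*}$. The choice of $\pi^*$ does not depend on $\tilde\pi$, and $\sigma^T=\pi$. For the minimax-KL objective, put

$$\Lambda=\mathsf H(P_\pi,P_*),\qquad M=\min\{e^\beta,T\beta^2\mathcal C\}.$$

### B.1 The proof in three steps

*Proof of Theorem 3.2.*

*Step 1: public exploitability controls the frozen values.* Lemma B.1 gives $|V_t-V_{t+1}|\le2\epsilon$.

*Step 2: the frozen values control play.* From this, Proposition 3.1 obtains $\Lambda^2\le4T^2\epsilon/\alpha$.

*Step 3: play controls original-game exploitability.* Proposition B.2 gives $\mathrm{expl}_{\rm orig}(\pi)\le2700\,\alpha M\Lambda^2$.

Together these give $\mathrm{expl}_{\rm orig}(\pi)\le10800\,T^2M\epsilon$. □

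### B.2 Step 1: from public exploitability to frozen values

**Lemma B.1.** *All of $V_0,\dots,V_T$ lie in an interval of length $2\epsilon$.*

*Proof.* Let $\overline V$ be player 0's best-response value against $\tilde\pi_1$ in the PuB-AMG, and let $\underline V$ be player 1's against $\tilde\pi_0$. Both are measured in player 0's payoff, so $\overline V-\underline V=2\epsilon$.

Let player 0 announce the rules of $x^t$, whatever the belief. Against $\tilde\pi_1$, each public history of positive probability then has one PBS and one announced rule. Define a behavioral policy $y$ by player 1's rules at those public histories, and by $\bar y$ elsewhere. The PuB-AMG payoff is $J(x^t,y)$.

Before step $t$, the policy $x^t$ agrees with $\pi$, which realizes $\tilde\pi$. By induction on the step, the reached PBSs and announced rules before step $t$ are those generated by $\tilde\pi$. Hence $y\in Y_t$, and $\overline V\ge J(x^t,y)\ge V_t$. Symmetrically, $\underline V\le V_t$. □

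The proof is unchanged if rules may depend on earlier announcements, as they do within a search block in Corollary 3.4.

### B.3 Step 2: from frozen values to play

*Proof of Proposition 3.1.* Suppose player 0 acts at step $t$, so that $X_{t+1}\subseteq X_t$ and $Y_{t+1}=Y_t$. Define the intermediate policy $\rho^t=(x^{t+1},y^t)$ and the gaps

$$\gamma_t=J(\sigma^t)-J(\rho^t),\qquad\gamma_t'=J(\rho^t)-J(\sigma^{t+1}).$$

The first compares $x^{t+1}\in X_t$ with the canonical response $x^t$ to $y^t$. The second compares $y^t\in Y_{t+1}$ with the canonical response $y^{t+1}$ to $x^{t+1}$. Lemma A.1 applies to both, and both are nonnegative.

If player 1 acts, take $\rho^t=(x^t,y^{t+1})$ and reverse both signs. In either case,

$$\gamma_t+\gamma_t'=|V_t-V_{t+1}|\le2\epsilon,\qquad\text{so}\qquad\sqrt{\gamma_t}+\sqrt{\gamma_t'}\le2\sqrt\epsilon.$$

By (4),

$$S(\rho^t,\sigma^t)\le2\gamma_t/\mu,\qquad S(\rho^t,\sigma^{t+1})\le2\gamma'_t/\mu.\tag{6}$$

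By (3) and the triangle inequality, $\|P_{\sigma^t}-P_{\sigma^{t+1}}\|_1\le\sqrt{8T\epsilon/\mu}$.

For the minimax-KL objective, (5) gives $\gamma_t=\alpha\mathrm{KL}(P_{\rho^t}\|P_{\sigma^t})$ and $\gamma_t'=\alpha\mathrm{KL}(P_{\rho^t}\|P_{\sigma^{t+1}})$. Hence $\mathsf H(P_{\sigma^t},P_{\sigma^{t+1}})\le2\sqrt{\epsilon/\alpha}$. Summing over $t$ proves both bounds. □

### B.4 Step 3: from play to original-game exploitability

**Proposition B.2.** *For the minimax-KL objective, every joint policy $\pi$ satisfies $\mathrm{expl}_{\rm orig}(\pi)\le2700\,\alpha M\Lambda^2$.*

*Proof.* Rescale rewards so that $\alpha=1$. After adding a constant to $G$, the regularized return $g_{x,y}=G-K_0^x+K_1^y$ lies in $[-\beta,0]$ for all policies and trajectories, and $J(x,y)=\mathbb E_{x,y}g_{x,y}$. We will use $\beta\ge T\log A\ge2\log2$ and $\beta^2\le M$.

Let $x'$ be a canonical best response to $\bar y$ in $X_0$, and put $e_0=J(x',\bar y)-J(\pi)$. By (5), $e_0=\mathrm{KL}(P_\pi\|P_{x',\bar y})$, so

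$$\mathsf H(P_*,P_{x',\bar y})\le\Lambda+\sqrt{e_0}.\tag{7}$$

*Truncating the likelihood ratio.* Let $m(\tau)=\bar y(\tau)/y^*(\tau)$ and $n=\min\{m,2\}$. By Lemma A.1, $m$ is well defined and $m\le e^{T\beta}$. For each policy $x$, put

$$d_x=\mathsf H(P_{x,\bar y},P_{x,y^*})=\|\sqrt m-1\|_{P_{x,y^*}}.$$

Lemma A.2(c) gives

$$d_{\bar x}^2+d_{x^*}^2\le2\Lambda^2.\tag{8}$$

Define

$$f_x=n\,g_{x,\bar y}-g_{x,y^*}=(n-1)g_{x,\bar y}+K_1^{\bar y}-K_1^{y^*},$$

and write $f=f_{x'}$. The first expression shows that $f\le\beta$. The second, with Lemmas A.3 and A.2(b), shows that for every $x$,

$$\|f\|_{P_{x,y^*}}\le3\beta d_x+10\beta d_x=13\beta d_x.\tag{9}$$

A change of measure gives

$$J(x,\bar y)-J(x,y^*)=\mathbb E_{x,y^*}f_x+\mathbb E_{x,y^*}\big[(m-n)g_{x,\bar y}\big].\tag{10}$$

The last term is nonpositive. Put $Q=P_{x',y^*}$. By (5), $J(x',y^*)=J^*-\mathrm{KL}(Q\|P_*)$. Taking $x=x'$ in (10) therefore yields

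$$J(x',\bar y)-J^*\le\mathbb E_*f+\Xi,\qquad\Xi:=\mathbb E_Qf-\mathbb E_*f-\mathrm{KL}(Q\|P_*).\tag{11}$$

*The mean under equilibrium play.* By (5) for player 1,

$$J(x^*,\bar y)-J^*=\mathrm{KL}(P_{x^*,\bar y}\|P_*)=\mathbb E_*[m\log m-m+1].$$

Take $x=x^*$ in (10), and apply Lemma A.3 and (8):

$$\mathbb E_*f_{x^*}\le\mathbb E_*[m\log m-m+1]+\beta\,\mathbb E_*[m-n]\le(3+T\beta+2\beta)\,d_{x^*}^2\le10\beta^2\Lambda^2.$$

Next, $f-f_{x^*}=(n-1)(K_0^{x^*}-K_0^{x'})$. Apply Cauchy–Schwarz, Lemma A.2(b) to the pair $\pi^*$ and $(x',\bar y)$, and then (7) and (8):

$$\mathbb E_*[f-f_{x^*}]\le3\sqrt2\,\Lambda\cdot10\beta(\Lambda+\sqrt{e_0})\le31\beta^2\Lambda^2+900\beta^2\Lambda^2+\frac{e_0}2.$$

Adding the two bounds gives

$$\mathbb E_*f\le1000M\Lambda^2+e_0/2.\tag{12}$$

*Bounding $\Xi$ without the reach ratio.* The function $(e^v-1-v)/v^2=\int_0^1(1-r)e^{rv}\,dr$ is increasing on $\mathbb R$, and $f\le\beta$. The Donsker–Varadhan inequality, $\log z\le z-1$, (9), and (8) give

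$$\Xi\le\mathbb E_*[e^f-1-f]\le\frac{e^\beta}{\beta^2}\,\mathbb E_*f^2\le338\,e^\beta\Lambda^2.\tag{13}$$

*Bounding $\Xi$ with the reach ratio.* Assume $\mathcal C<\infty$. Factoring $Q-P_*=(\sqrt Q-\sqrt{P_*})(\sqrt Q+\sqrt{P_*})$ gives

$$\mathbb E_Qf-\mathbb E_*f\le\mathsf H(Q,P_*)\big(\|f\|_Q+\|f\|_{P_*}\big)\le\mathrm{KL}(Q\|P_*)+\tfrac12\big(\|f\|_Q^2+\|f\|_{P_*}^2\big).$$

By (9), $\Xi\le\frac{169}2\beta^2(d_{x'}^2+d_{x^*}^2)$.

To bound $d_{x'}$, let $m_t$ be the likelihood ratio accumulated through step $t$. Let $Z_t=(\sqrt{m_t}-1)^2$ if $I_t$ is an active state of player 1, and $Z_t=0$ otherwise. The ratio changes only at such steps, so $(\sqrt m-1)^2\le\sum_tZ_t$. For any $x$,

$$\mathbb E_{x,y^*}Z_t=\sum_Iw_x(I)\sum_a\Big(\sqrt{\bar y(I)\bar y_I(a)}-\sqrt{y^*(I)y^*_I(a)}\Big)^2,$$

where $I$ ranges over player 1's active states at step $t$. Only $w_x$ depends on $x$. Thus

$$\mathbb E_{x',y^*}Z_t\le\mathcal C\,\mathbb E_{\bar x,y^*}Z_t\le\mathcal C\,d_{\bar x}^2,$$

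where the last step is contraction of $\mathsf H$ under marginalization to $(h_t,a_t)$. Hence $d_{x'}^2\le T\mathcal Cd_{\bar x}^2$, and (8) gives

$$\Xi\le169\,T\beta^2\mathcal C\,\Lambda^2.\tag{14}$$

*Combining the two players.* By (11)–(14),

$$\max_xJ(x,\bar y)-J^*\le1338M\Lambda^2+e_0/2.$$

The argument did not use which player moves first. With $e_1=J(\pi)-\min_yJ(\bar x,y)$, it therefore also gives

$$J^*-\min_yJ(\bar x,y)\le1338M\Lambda^2+e_1/2.$$

The two left sides sum to $e_0+e_1=2\,\mathrm{expl}_{\rm orig}(\pi)$. Adding and rearranging gives $\mathrm{expl}_{\rm orig}(\pi)\le2676M\Lambda^2$. Restoring the scale multiplies the bound by $\alpha$. □

### B.5 General regularizers

*Proof of Theorem 3.3(a).* Under (2), Lemma C.4 of Mohammadpour et al. [2026] states that for every $y$,

$$|J(\bar x,y)-J(x^*,y)|\le(L_R+TR_{\max})\,\mathbb E_{\bar x,y}\sum_{t\text{ even}}\|\bar x_{I_t}-x^*_{I_t}\|_1,$$

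and symmetrically for player 1. Replacing $y$ by $\bar y$ in the expectation costs at most a factor $\mathcal C$. Since $\pi^*$ is an equilibrium,

$$\mathrm{expl}_{\rm orig}(\pi)\le\tfrac12(L_R+TR_{\max})\,\mathcal C\;\mathbb E_\pi\sum_t\|\pi_{I_t}-\pi^*_{I_t}\|_1.$$

By Lemma A.2(a), the expectation is at most $2T\|P_\pi-P_*\|_1$. Apply Proposition 3.1. □

*Proof of Theorem 3.3(b).* Constants in $O(\cdot)$ depend only on the game and objective. Exploitability is bounded, so it suffices to treat $\epsilon$ below a fixed threshold. Let $\|\cdot\|$ denote the largest $\ell_1$ difference over active states. Let $\eta>0$ be the smallest probability of an active state under $\pi^*$.

*The path stays near $\pi^*$.* By (3) and (6), every $P_{\rho^t}$ is within $O(\sqrt\epsilon)$ of $P_*$. For small $\epsilon$, each $\rho^t$ therefore reaches every active state with probability at least $\eta/2$. Then (6) shows that neighbors on the path $\sigma^0,\rho^0,\sigma^1,\dots,\sigma^T$ differ by at most $\sqrt{8\epsilon/(\mu\eta)}$. Every policy on the path is thus within $O(\sqrt\epsilon)$ of $\pi^*$.

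*Mixed differences.* The objective is a finite sum of products $\phi(x)\psi(y)$, one for each history. Each factor is bounded everywhere and Lipschitz near the equilibrium. Hence there is a constant $\kappa$ such that, for policies near $\pi^*$,

$$|J(x,y)-J(x',y)-J(x,y')+J(x',y')|\le\kappa\|x-x'\|\,\|y-y'\|.\tag{15}$$

For the same reason, $\sup_x|J(x,\bar y)-J(x,y^*)|=O(\sqrt\epsilon)$.

*The payoff against $x^*$.* Each move along the path changes one player's policy and changes $J$ by at most $2\epsilon$. For a move from $(x,y)$ to $(x,y')$, inequality (15) gives

$$|J(x^*,y')-J(x^*,y)|\le2\epsilon+\kappa\|x-x^*\|\,\|y-y'\|=O(\epsilon).$$

Summing over these moves gives $J(x^*,\bar y)\le J^*+O(\epsilon)$.

*The payoff against a best response.* Let $x'$ be a best response to $\bar y$, and put $\gamma=J^*-J(x',y^*)$. Since $J(x',\bar y)\ge J^*$, we have $\gamma=O(\sqrt\epsilon)$. By (3) and (4), for small $\epsilon$ the policy $(x',y^*)$ reaches every active state with probability at least $\eta/2$.

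Applying (4) again gives $\gamma\ge\frac{\mu\eta}4\|x'-x^*\|^2$. In particular, $x'$ lies in the neighborhood where (15) holds. Therefore

$$J(x',\bar y)\le J(x^*,\bar y)-\gamma+\kappa\|x'-x^*\|\,\|\bar y-y^*\|\le J(x^*,\bar y)+\frac{\kappa^2\|\bar y-y^*\|^2}{\mu\eta}\le J^*+O(\epsilon).$$

The bound for player 1 is symmetric. □

## C Lower Bounds

In a two-step game, suppose player 0 announces $\bar x$ and player 1 plays the regularized best response at every PBS. Player 0's best PuB-AMG deviation then earns $\max_x\min_yJ(x,y)=J^*$, so

$$2\epsilon=J^*-\min_yJ(\bar x,y).\tag{16}$$

We also use the identity $\max_p\{\langle p,q\rangle-\alpha\mathrm{KL}(p\|u)\}=\alpha\log\sum_au(a)e^{q(a)/\alpha}$.

### C.1 Dependence on the temperature

*Proof of Theorem 4.1(a).* Rescale so that $\alpha=1$ and $D\ge6$, and put $\eta=e^{-D}$. Player 0's private type is *rare* with probability $\eta$ and *common* otherwise. Player 0 publicly exits or enters. After entry, player 1 guesses the type. The reward is $-D$ after a correct guess and $0$ in all other cases.

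Let the rare type enter with probability $1/D$ and the common type with probability $\eta/(3D(1-\eta))$. Let player 1 play the regularized best response at every PBS. This joint policy is continuous and has full support. Entry has probability $4\eta/(3D)$, which gives the stated value of $\mathcal C$.

*Public exploitability.* Player 1 could always guess "common", paying a penalty of $\log2$ after entry. Player 0's best response to that policy shows

$$J^*\le(1-\eta)\log\frac{1+2\eta}2+\eta\log\frac32\le-\log2+(2+\log3)\eta.$$

Under $\bar x$, player 0's penalty is at most $\log2$ and the expected reward is at least $-4\eta/3$. Hence $\min_yJ(\bar x,y)\ge-\log2-4\eta/3$. By (16), $\epsilon\le9\eta/4$.

*Original-game exploitability.* After entry, the rare type has posterior probability $3/4$. So $\bar y$ guesses "common" with probability $1/(1+e^{D/2})$. Against $\bar y$, the uniform policy earns at least

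$$-\tfrac D2\big(e^{-D/2}+e^{-D}\big)\ge-0.16.$$

On the other hand, $\min_yJ(\bar x,y)\le J^*\le-0.68$. Thus $\mathrm{expl}_{\rm orig}(\pi)\ge1/4$. □

### C.2 Dependence on the horizon

*Proof of Theorem 4.1(b).* Take $\alpha=1$ and $\eta=A^{-k}$. Each player makes $2k$ public moves with $A$ actions each, and all rewards are zero. Player 0 privately has a rare type with probability $\eta$. Let $\nu$ be a full-support distribution with mass $1-\theta$ on action 1, where $\theta>0$ is small.

Under $\tilde\pi$, the rare type plays $\nu$ on its first $k$ moves. Player 1 plays $\nu$ on each of its last $k$ moves at which the PBS gives the rare type probability above $1/3$. All other play is uniform.

*Public exploitability.* Under any PuB-AMG deviation, the posterior probability of the rare type has mean $\eta$. By Markov's inequality, it exceeds $1/3$ at a given step with probability at most $3\eta$. So player 0 can earn at most $3\eta k\log A$. Against $\tilde\pi_0$, the payoff is at least $-\eta k\log A$, because only the rare type pays a penalty. Hence $\epsilon\le2\eta k\log A$.

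*Original-game exploitability.* Let $B$ be the event that player 0's first $k$ actions all equal 1. On $B$, the posterior probability of the rare type under $\tilde\pi$ throughout the second half of the game is

$$\frac{(1-\theta)^k}{(1-\theta)^k+1-\eta},$$

which exceeds $1/3$ for small $\theta$. So $\bar y$ pays a total penalty $b=k\,\mathrm{KL}(\nu\|u)$ on $B$.

Let player 0 ignore its type, draw its first $k$ actions with joint probability proportional to $e^{b\mathbf 1_B}$, and then play uniformly. By the chain rule, its expected penalty is the KL divergence of this law from the uniform law. It therefore earns at least $\log(1-\eta+\eta e^b)$. As $\theta\to0$, this tends to $\log(2-\eta)\ge\log\frac32>\frac25$.

Against $\bar x$, a uniform player 1 holds the payoff to at most $0$. Thus $\mathrm{expl}_{\rm orig}(\pi)\ge1/5$ for small $\theta$. □

### C.3 Regularization bias

*Proof of Theorem 4.2. Upper bound.* Removing the regularizer changes each payoff by at most $\alpha T\log A$. By Theorem 3.2, public exploitability at most $\delta$ implies

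$$\mathrm{expl}^{\rm unreg}_{\rm orig}(\pi)\le\alpha T\log A+C_0T^2A^Te^{D/\alpha}\delta.$$

Take $\alpha=2D/\log(1/\delta)$.

*Lower bound.* A fair coin selects one of two components. Player 0 sees the coin at once, and it becomes public after player 0 moves.

- *Guessing.* Player 0 has one of two equally likely private types, and publicly exits for reward $3/4$ or enters. After entry, player 1 guesses the type. The reward is $0$ if the guess is right and $1$ otherwise.
- *Matching.* Each player chooses one of two actions, with player 0's choice hidden. The reward is $1$ if both choose the first, $1/2$ if both choose the second, and $0$ otherwise.

Exploitability is one quarter of the sum of the two components' best-response gaps, each of which is nonnegative. Let player 1 play the regularized best response at every PBS, and put $\alpha_0=1/(4\log(1/\delta))<1$.

*Case $\alpha\ge\alpha_0$.* Let player 0 play the regularized equilibrium, so that $\epsilon=0$ by (16). In the matching component, let $p$ and $q$ be the players' probabilities of the first action. The unregularized gap there is

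$$\max\{q,\tfrac{1-q}2\}-\min\{p,\tfrac{1-p}2\}\ge\tfrac12\big(|p-\tfrac13|+|q-\tfrac13|\big).$$

Player 0's optimality condition is $\alpha\log\frac p{1-p}=\frac32(q-\frac13)$. If $p\ge2/5$, then $|p-\frac13|\ge\frac1{15}$. Otherwise $|q-\frac13|\ge\frac23\alpha\log\frac32\ge\alpha/4$. Hence

$$\mathrm{expl}^{\rm unreg}_{\rm orig}(\pi)\ge\min\Big\{\frac1{120},\frac\alpha{32}\Big\}\ge\frac1{128\log(1/\delta)}.$$

*Case $\alpha<\alpha_0$.* Now $e^{-1/(4\alpha)}<\delta$. Let player 0 play the regularized equilibrium in the matching component. In the guessing component, let the two types enter with probabilities $3\delta$ and $\delta$.

Uniform guessing shows that the regularized value of the guessing component is at most

$$\alpha\log\frac{e^{3/(4\alpha)}+e^{1/(2\alpha)}}2\le\frac34-\alpha\log2+\delta.$$

Player 0's policy guarantees at least $\frac34(1-2\delta)-\alpha\log2$ there. By (16), $\epsilon\le\frac14\cdot\frac52\delta\le\delta$.

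After entry, the first type has posterior probability $3/4$. So player 1 guesses the second type with probability at most $e^{-1/(2\alpha)}\le\delta^2\le1/8$. By exiting with the first type and entering with the second, player 0 earns unregularized reward at least $13/16$ in this component. Uniform guessing holds $\bar x$ to at most $3/4$. The gap is at least $1/16$, so $\mathrm{expl}^{\rm unreg}_{\rm orig}(\pi)\ge1/64$.

In both cases, the unregularized exploitability is at least $1/(128\log(1/\delta))$. □
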